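# The Doubly Exponential Cost of Sketching Neural Tangent Kernels with Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zandieh et al. (2021) sketch the convolutional Neural Tangent Kernel (NTK) in time nearly linear in the number of pixels and polynomial in the depth, and they leave transformers open. We determine how far such sketches extend to the softmax attention NTK with tied query and key weights. Consider $N$ tokens of norm at most one and logit scale $\beta$. Up to factors polynomial in the depth and in $\log N$, the information that must pass between the two halves of the sequence grows as $\exp(e^{\beta/2}\beta^{\pm O(1)})$ until it reaches $N$. This gives a sharp threshold at $\beta=2\ln\ln N$. Below it, we construct a relative-error sketch whose runtime is almost linear in $N$ and polynomial in the depth. Above it, every constant-factor approximation must communicate $\Omega(N)$ bits, even for tokens in $\mathbb R^3$ and logarithmic depth. The lower bound is unconditional.

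## 1 Introduction

The NTK describes the training of infinitely wide networks, but it is expensive to evaluate when the inputs have many positions. Zandieh, Han, Avron, Shoham, Kim and Shin [1] removed this obstacle for convolutional networks. Their Theorem 4 approximates the depth-$L$ convolutional NTK with global average pooling to relative error $\varepsilon$, in time $N\cdot\mathrm{poly}(L,1/\varepsilon,\log N)$ for $N$ pixels. As a limitation, they name the attention kernels of Hron et al. [2], which their ideas do not directly cover.

Their method keeps a short feature vector at each position, and distant positions exchange little information. If an $N\times1$ image is split between two parties, they can evaluate the sketch by exchanging $O(L)$ boundary pixels and one pooled vector. Random feature attention [6, 7] has the same property, because its tokens interact through one small sum per layer. It is natural to combine the two.

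We find the limit of this combination, and of every other method in which the two halves of a sequence exchange little information. One attention layer has summaries of size singly exponential in the logit scale $\beta$ [12]. We show that depth adds a second exponential, and that it adds no more.

### 1.1 Overview of Contributions

- Our main result is that constant-factor approximation of the depth-$L$ attention NTK needs $\Omega(\min\{N,2^{L/9}\})$ bits of communication, for depths up to $e^{\beta/2}/\beta^3$ (Theorem 1). The number of rounds and the local computation are unrestricted.

- The kernel has no weights for a reduction to choose, so the hard instance must be built from the input alone. We construct tokens that make the kernel compare an arc-cosine kernel sum with a given threshold to $L$ bits of precision (Proposition 1). The construction also gives lower bounds on network width and a reduction from Orthogonal Vectors (Theorems 2 and 3).

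- We give a matching sketch, valid at every depth. Its overhead is $\exp(O((1+\beta)^2e^{\beta/2}))$ times a polynomial in $L$, $1/\varepsilon$ and $\log N$ (Theorem 4). The two bounds locate the threshold within an additive $O(\ln\ln\ln N)$ (Corollary 1).

### 1.2 Related Works

Later work extended [1] to general activations [3] and to faster sampling [4], without treating attention. Our sketch is assembled from known parts: arc-cosine features [5], the layerwise tensor sketch of [1], and Fourier features for softmax [6, 7]. What is new in it is the error bound that holds at all depths.

For one attention layer with arbitrary queries and keys, Alman and Song [8] place the threshold for almost linear time at logits of order $\log N$; see also [9, 10]. Their hardness result assumes the Strong Exponential Time Hypothesis, which has recently been reported false (see [11]). Our Theorems 1 and 2 assume no hypothesis. Liberty, Andoni and Kleiner [12] give nearly optimal coresets for one layer. Sanford, Hsu and Telgarsky [13] use communication complexity to limit kernel-based attention on tasks that transformers with designed weights can solve. We follow them in using communication, but our target is a fixed kernel.

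Geshkovski et al. [14] proved that clusters of tokens persist for exponentially long times in self-attention dynamics on the sphere. We use such persistence on a ray, with unequal cluster sizes, to sustain an unstable third cluster. The contraction estimate in our upper bound is the classical one of Birkhoff and Dobrushin. The hardness of high-precision kernel sums, which Theorem 3 exploits, goes back to [15, 16].

### 1.3 Preliminaries: Random Features and Communication

**Notations.** We write $\odot$, $\otimes$ and $\oplus$ for the entrywise product, tensor product and concatenation. For matrices, $\|\cdot\|$ is the largest absolute entry. Let $\sigma(t)=1/(1+e^{-t})$. The arc-cosine kernels are
$$\kappa_0(\cos\theta)=1-\frac{\theta}{\pi},\qquad \kappa_1(\cos\theta)=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi},\qquad \theta\in[0,\pi].$$

For a standard Gaussian matrix $W$ with $m$ rows, put
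$$Ju=\frac{Wu}{\sqrt m},\qquad \Phi_0(u)=\sqrt{2/m}\,\mathrm{Step}(Wu),\qquad \Phi_1(u)=\sqrt{2/m}\,\mathrm{ReLU}(Wu).$$
The following fact is a consequence of [5] and Bernstein's inequality.

**Fact 1.** Let $u,u'$ have cosine $\alpha$, let $\varepsilon_0<1$, and let $m\ge C\varepsilon_0^{-2}\log(2/\delta)$ for a large constant $C$. With probability $1-\delta$, we have $\langle Ju,Ju'\rangle=\|u\|\|u'\|(\alpha\pm\varepsilon_0)$, $\langle\Phi_1(u),\Phi_1(u')\rangle=\|u\|\|u'\|(\kappa_1(\alpha)\pm\varepsilon_0)$ and $\langle\Phi_0(u),\Phi_0(u')\rangle=\kappa_0(\alpha)\pm\varepsilon_0$.

Protocols may use public randomness and any number of rounds, and must succeed with probability $2/3$.

**Fact 2** ([17]). If Alice holds $a\in\{0,1\}^n$ and Bob holds $a'\in\{0,1\}^n$, deciding whether $\langle a,a'\rangle=0$ requires $\Omega(n)$ bits.

## 2 ReLU Attention Tangent Kernel

The network has a dense embedding, $L$ blocks of ReLU followed by softmax attention, and global average pooling. The attention update is the first row of Table 1 in [2], which has tied query and key weights and $1/\text{width}$ scaling.

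**Definition 1** (Attention NTK). Let $y,z\in\mathbb R^{N\times d}$ have rows, called tokens, of norm at most one. Let $\beta\ge0$, and set $\Sigma^{(0)}(y,z)=\Pi^{(0)}(y,z)=yz^\top$. For $h=1,\dots,L$:

1. With $a_{ij}=\sqrt{\Sigma^{(h-1)}_{ii}(y,y)\,\Sigma^{(h-1)}_{jj}(z,z)}$ and $\alpha_{ij}=\Sigma^{(h-1)}_{ij}(y,z)/a_{ij}$, where $0/0=0$, put
$$\Gamma^{(h)}_{ij}(y,z)=a_{ij}\kappa_1(\alpha_{ij}),\qquad \dot\Gamma^{(h)}_{ij}(y,z)=\kappa_0(\alpha_{ij}).$$
2. Let $A^{(h)}(y)$ be the row-wise softmax of $\beta\,\Gamma^{(h)}(y,y)$, and put
$$\Sigma^{(h)}=A^{(h)}(y)\,\Gamma^{(h)}A^{(h)}(z)^\top,\qquad \Pi^{(h)}=A^{(h)}(y)\big(2\Gamma^{(h)}+\Pi^{(h-1)}\odot\dot\Gamma^{(h)}\big)A^{(h)}(z)^\top.$$

The kernel is $\Theta(y,z)=N^{-2}\sum_{i,j}\Pi^{(L)}_{ij}(y,z)$.

Multiplying all tokens by $\lambda$ has the same effect as replacing $\beta$ by $\lambda^2\beta$ and multiplying the kernel by $\lambda^2$. Lower bounds therefore pass to every larger $\beta$.

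Let $\bar r(x)=N^{-1}\sum_i\Sigma^{(L)}_{ii}(x,x)^{1/2}$ be the mean final token norm. Appendix A shows that, for an absolute constant $q_\infty>0$ and all $L\ge2$,
$$\frac{L}{200}\,\bar r(y)\bar r(z)\le\Theta(y,z)\le\frac{3L}{q_\infty}\,\bar r(y)\bar r(z).\tag{1}$$

## 3 Lower Bounds for the Attention NTK

Fix an approximation factor $\gamma>1$ and put $K=\lceil4000\gamma/q_\infty\rceil$. Throughout this section, $\beta$ is sufficiently large in terms of $\gamma$, and
$$3\beta\le L\le e^{\beta/2}/\beta^3,\qquad \eta=2^{-L}.\tag{2}$$

### 3.1 A Comparator Built from Tokens

Our sequences contain $M$ *bulk* tokens near the origin, $n_b$ *anchor* tokens at $e_1$, and $Kn_b$ *probe* tokens near $e_1/2$. We require
$$w:=n_b/M\in[e^{-\beta/2},2e^{-\beta/2}],\qquad\text{and put}\qquad\Theta_*=Kw^2L^3.$$

With this ratio, the bulk and the anchors each move by only $O(w)$ per layer. Let $t$ be the log-odds with which a probe attends to the anchors rather than the bulk. It evolves roughly by $t\mapsto\beta(\sigma(t)-\frac12)$, which has an unstable fixed point. If the probes join the anchors, the bulk drifts away from the origin about $K$ times faster than if they join the bulk. By (1), the kernel detects the difference.

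For unit vectors $y_1,\dots,y_M$, let $S(y)=M^{-2}\sum_{i,j}\kappa_1(\langle y_i,y_j\rangle)$. This lies in $[1/\pi,1]$.

**Proposition 1.** For every $S_0\in[1/\pi,1]$ there is a number $s$, computable in time $\mathrm{poly}(L,\log M)$, with the following property. Take any unit vectors $y_i\perp e_1$, and let $x$ have bulk tokens $\eta^2y_i$, anchors $e_1$ and probes $se_1$. Then
$$S(y)\le S_0-\eta\ \Rightarrow\ \Theta(x,x)\ge2\gamma\Theta_*,\qquad S(y)\ge S_0+\eta\ \Rightarrow\ \Theta(x,x)\le\frac{\Theta_*}{2\gamma}.$$
This remains true if $s$ and the bulk tokens are perturbed by at most $\eta^6$, with the bulk staying orthogonal to $e_1$.

The proof is in Appendix B.

### 3.2 Communication Lower Bound

**Theorem 1.** Assume (2), and let $N\ge e^\beta$ be even. Alice holds the first half of $x\in\mathbb R^{N\times3}$ and Bob holds the second half. Every protocol that approximates $\Theta(x,x)$ within a factor $\gamma$ uses
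$$\Omega\big(\min\{N,2^{L/9}\}\big)$$
bits, even if every input coordinate has $O(L)$ bits.

At the largest depth in (2), the second term is $\exp(\Omega(e^{\beta/2}/\beta^3))$. The bound applies to the evaluation of any feature map $\Psi$ for the kernel, since $\|\Psi(x)\|^2$ estimates $\Theta(x,x)$. It also bounds the product of passes and memory for any streaming algorithm.

### 3.3 Network Width and Running Time

Theorem 1 leaves open the use of a finite network with exact, quadratic-time attention. This is the analogue of the gradient features that [1] takes as its baseline.

**Theorem 2.** Assume (2), and let $d=1$ and $N=\lfloor e^{\beta/2}\rfloor+K+1$. Suppose that an estimator sees the input only through $(Wx_i)_{i\le N}$, for a hidden standard Gaussian $W\in\mathbb R^{m\times1}$. If it approximates $\Theta(x,x)$ within a factor $\gamma$ with probability $2/3$ for every $x$, then $m=\Omega(4^L)$. The same holds for the empirical NTK of a random network whose first layer is $W$.

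For unrestricted algorithms we give a reduction.

**Theorem 3.** Suppose that $\Theta(x,x)$ can be approximated within a factor $\gamma$ in randomized time $N^a\,\mathrm{poly}(d,L,e^\beta)$, where $a\ge1$. Then the orthogonal pairs between two sets of $n$ vectors in $\{0,1\}^D$ can be counted in randomized time $n^a\,\mathrm{poly}(D,\log n)$. For $D=\mathrm{polylog}(n)$, only $\beta=O(\log\log n)$ is used.

Thus $a<2$ would refute the Orthogonal Vectors hypothesis. Theorems 1–3 are proved in Appendix C.

## 4 Sketching the Attention NTK

In the following algorithm, all random maps are independent of one another and are shared by all tokens and sequences.

**Algorithm 1** (Attention NTK sketch with $m$ features).

1. Set $\phi_i=\psi_i=Jx_i$ for every token.
2. Repeat $L$ times, with fresh random maps:
   - $\mu_i\gets\Phi_1(\phi_i)$ and $\xi_i\gets\sqrt2\,\mu_i\oplus J(\Phi_0(\phi_i)\otimes\psi_i)$.
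   - $\chi_i\gets m^{-1/2}e^{\beta\|\mu_i\|^2/2}\big(\cos(\sqrt\beta W\mu_i)\oplus\sin(\sqrt\beta W\mu_i)\big)$.
   - $Z\gets\sum_j(1\oplus\mu_j\oplus\xi_j)\chi_j^\top$.
   - Let $1\oplus\phi_i\oplus\psi_i$ be $Z\chi_i$ divided by its first coordinate.
3. Return $\Psi(x)=J(N^{-1}\sum_i\psi_i)$, where this last $J$ has $O(\varepsilon^{-2}\log\frac1\delta)$ rows.

**Theorem 4.** Let $\beta\ge0$, $L\ge2$ and $\varepsilon,\delta\in(0,\frac12)$. For some
$$m=\exp\big(O((1+\beta)^2e^{\beta/2})\big)\cdot\mathrm{poly}\big(L,1/\varepsilon,\log(N/\delta)\big),$$
the following hold.

1. For all $y,z$, with probability at least $1-\delta$, $|\langle\Psi(y),\Psi(z)\rangle-\Theta(y,z)|\le\varepsilon\,\Theta(y,z)$.
2. Computing $\Psi(x)$ takes time $O(m\cdot\mathrm{nnz}(x)+NLm^3)$.
3. Two parties that share the tokens can compute it by exchanging $O(Lm^2)$ numbers, each with $O(\log m)$ significant bits.

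The proof is in Appendix D. Substituting into Theorems 1 and 4 gives the threshold.

**Corollary 1.** Let $N\to\infty$.

- If $\beta\le2\ln\ln N-5\ln\ln\ln N$, then Theorem 4 holds with $m=N^{o(1)}\mathrm{poly}(L,1/\varepsilon,\log\frac1\delta)$.
- If $\beta\ge2\ln\ln N+7\ln\ln\ln N$, then every constant-factor approximation at depth $\lceil9\log_2N\rceil$ needs $\Omega(N)$ bits of communication.

## 5 Discussion and Conclusion

The guarantees of [1] extend to the attention NTK up to logit scale $(2+o(1))\ln\ln N$. Beyond that scale, no method based on small summaries can provide them. Both bounds come from the same quantity: tokens can avoid merging for about $e^{\beta/2}$ layers, and errors can grow throughout that time.

**Limitations.** For unrestricted running time we prove a reduction, not an unconditional bound. The construction uses tokens of different norms, so it does not cover layer normalization. We also do not treat residual connections or the $1/\sqrt{\text{width}}$ scaling in [2]. The results are worst-case and asymptotic.

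## A Attention NTK: Main Properties

Let $R(u)=\sqrt2\,\mathrm{ReLU}(\langle g,u\rangle)$, viewed as an $L^2$ function of a standard Gaussian $g$. For vectors at angle $\theta$,
$$\langle R(u),R(u')\rangle=\|u\|\|u'\|\kappa_1(\cos\theta),\qquad \kappa_1(\cos\theta)-\cos\theta=\frac1\pi\int_0^\theta t\sin t\,dt.\tag{3}$$
So $R$ preserves norms, makes inner products nonnegative, and never decreases them. We also use the expansion $\kappa_1(\alpha)=\frac1\pi+\frac\alpha2+\sum_{j\ge1}c_{2j}\alpha^{2j}$, in which $c_{2j}$ is positive and of order $j^{-5/2}$ [1, Algorithm 1].

Treat the tokens of $y$ and $z$ as one list, with a block diagonal attention matrix. Let $u_i^{(0)}$ be the tokens, and put
$$v_i^{(h)}=R(u_i^{(h-1)}),\qquad u_i^{(h)}=\sum_jA^{(h)}_{ij}v_j^{(h)},\qquad r_i^{(h)}=\|u_i^{(h)}\|\le1.$$
The Gram matrices of the $v_i^{(h)}$ and the $u_i^{(h)}$ are $\Gamma^{(h)}$ and $\Sigma^{(h)}$.

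**Lemma 1.** There are absolute constants $q_h\in[1/\pi,1]$ with $q_\infty=\prod_hq_h>0$ such that:

1. Once the largest angle between the vectors is at most $\pi/2$, neither ReLU nor attention increases it.
2. $\sqrt{q_h}\,(A^{(h)}r^{(h-1)})_i\le r_i^{(h)}\le(A^{(h)}r^{(h-1)})_i$.
3. $\|v_i^{(h)}-v_j^{(h)}\|\le1$ for $h\ge4$.
4. $|\Pi^{(h)}_{ij}|\le(2h+1)r_i^{(h)}r_j^{(h)}/q_\infty$, and $\Pi_{ij}^{(h)}\ge h\,r_i^{(h)}r_j^{(h)}/200$ for $h\ge2$.

In particular, (1) holds.

*Proof of Lemma 1:* If all cosines are at least $\alpha\ge0$ before attention, then $\langle u_i,u_j\rangle\ge\alpha(Ar)_i(Ar)_j\ge\alpha\|u_i\|\|u_j\|$. With (3), this gives part 1.

Hence all angles at layer $h$ are at most $\theta_h$, where $\theta_1=\pi/2$ and $\cos\theta_{h+1}=\kappa_1(\cos\theta_h)$. By (3) and $\sin t\ge2t/\pi$,
$$\theta_h(\theta_h-\theta_{h+1})\ge\cos\theta_{h+1}-\cos\theta_h\ge\theta_h^3/15.$$
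So $1/\theta_h$ grows by at least $1/15$ per layer, and $\theta_h\le15/h$. Part 2 follows with $q_h=\cos\theta_h$ for $h\ge2$. We may take $q_1=1/\pi$, because $\kappa_1-1/\pi$ is a positive semidefinite kernel.

The inequality $\kappa_1(\alpha)\ge1/\pi+\alpha/2$ gives $\cos\theta_4\ge1.75/\pi>1/2$, which implies part 3.

The largest ratio $U_h=\max|\Pi^{(h)}_{ij}|/(r_i^{(h)}r_j^{(h)})$ satisfies $U_0\le1$ and $U_h\le(2+U_{h-1})/q_h$. This gives the upper bound in part 4.

Let $l_h$ be the smallest signed ratio. For $\alpha=-\cos t$ we have $\alpha\kappa_0(\alpha)=-t\cos t/\pi\ge-\pi/16$. Hence $l_1\ge-\pi^2/16$ and $l_2\ge2/\pi-\pi^2/16>1/100$. For $h\ge3$, induction gives
$$l_h\ge\frac2\pi+l_{h-1}\Big(1-\frac{\theta_{h-1}}\pi\Big)\ge\frac2\pi+\frac{h-6}{200}\ge\frac h{200}.\qquad\blacksquare$$

## B The Comparator: Claims and Invariants

Put $\nu=\beta^{-3}$ and $L_0=\lfloor L/K\rfloor$. By (2), $Lw\le2\nu$ and $\eta\le w^4$. Asymptotic notation refers to $\beta\to\infty$, and its constants depend only on $K$.

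Call a sequence *standard* if:

- its anchors are $\lambda e_1$ and its probes are $s\lambda e_1$, with $\lambda\in[1-\nu,1]$ and $s\in[0.4,0.6]$;
- its bulk tokens are orthogonal to $e_1$, with norms at most $2\eta^2$ that differ by at most $\eta^4$.

Equal tokens remain equal. At layer $h$, write $c_1,\dots,c_M,p,b$ for the bulk, probe and anchor vectors after ReLU, and $\bar c$ for the mean of the $c_i$. Let $G_h$ be the Gram matrix of $(\bar c,p,b)$, indexed by $c,p,b$.

For a symmetric $3\times3$ matrix $G$ with entries in $[0,1]$, let $A$ be the stochastic matrix with $A_{ij}\propto m_je^{\beta G_{ij}}$, where $(m_c,m_p,m_b)=(1,Kw,w)$. Define
$$T(G)=AGA^\top,\qquad t(G)=\ln w+\beta(G_{pb}-G_{pc}),\qquad t_h=t(G_h).$$
The derivative of $T$ in a symmetric direction $E$ is
$$T'[E]=AEA^\top+\dot AGA^\top+AG\dot A^\top,\qquad \dot A_{ij}=\beta A_{ij}\Big(E_{ij}-\sum_kA_{ik}E_{ik}\Big).\tag{4}$$
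In particular, $T$ is $O(\beta)$-Lipschitz.

A *model trajectory* starts from planar vectors $c_i=c$, $p=se_1$ and $b=e_1$, where $s\in[0.4,0.6]$, $\|c\|\le w$, and $c$ has nonnegative coordinates. It applies attention without ReLU, so its Gram matrices satisfy $G^*_{h+1}=T(G_h^*)$.

A sequence *rises* if $\Theta(x,x)\ge2\gamma\Theta_*$ and *falls* if $\Theta(x,x)\le\Theta_*/(2\gamma)$.

**Lemma 2** (Invariants). For a standard sequence or a model trajectory, all bulk norms are $O(\nu)$ through layer $L+1$. Suppose that $h\le L_0$ and $|t_g|\le3$ for all $g<h$. Then:

1. At layer $h$,
$$\|b\|^2\ge1-1/\beta,\qquad\|p\|^2+0.03\le\langle p,b\rangle\le0.96.\tag{5}$$
2. If $|t_h|\ge1$, then $t_{h+1}$ has the same sign and $|t_{h+1}|>3$.
3. A standard sequence rises if $t_h\ge1$ and falls if $t_h\le-1$.

*Proof of Lemma 2:* Let $\rho_g$ be the largest bulk norm at layer $g$. While $\rho_g\le\beta^{-2}$, a bulk query has logits in $[0,1/\beta]$. It therefore gives total weight $(1+o(1))w$ to the anchors and $(1+o(1))Kw$ to the probes. Thus
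$$\rho_{g+1}\le\rho_g+2w(1+K\|p_g\|),\tag{6}$$
and induction gives $\rho_g=O(Lw)=O(\nu)$.

**One step.** Suppose that (5) holds at layer $g$. A probe gives weight at most $Ke^{-0.03\beta}$ to the probes. Its output is therefore $\alpha b+O(\nu)$, where $\alpha\in[0,1]$ and $\alpha=\sigma(t_g)+o(1)$.

An anchor gives weight $O(e^{-\beta}/w)=O(w)$ to the bulk. Its weight on the probes is $O(e^{\beta(\langle p,b\rangle-1)})$. This is $O(e^{-0.04\beta})$ in general, and $O(w)$ if $t_g\le3$. So $\|b\|$ loses only $O(w)$ per layer before layer $h$.

ReLU preserves norms and leaves each inner product between its old value and the product of the norms. Hence, for $g\le h$, layer $g+1$ satisfies
$$\|b\|=1-O(\nu),\qquad\|p\|=\alpha+O(\nu),\qquad\langle p,b\rangle=\alpha+O(\nu).\tag{7}$$
If $|t_g|\le3$, then $\alpha\le0.953$ and $\alpha-\alpha^2\ge0.045$, so (5) holds again. It holds initially, which proves part 1. Part 2 follows from $t_{h+1}=\beta(\alpha-\frac12)+O(1)$.

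**The case $t_h\le-1$.** By (7), $\|p_{h+1}\|\le0.3$. A query of norm at most $0.3$ gives weight $O(we^{0.3\beta})=o(1)$ to tokens outside the bulk. So $\|p_g\|=o(1)$ for $h+2\le g\le L$. Summing (6) gives $\rho_{L+1}\le5wL$, and hence $\bar r\le6wL$. By (1), $\Theta\le108w^2L^3/q_\infty\le\Theta_*/(2\gamma)$.

**The case $t_h\ge1$.** Now $\alpha\ge0.73$ in (7). At layer $h+1$, both $p$ and $b$ give weight $O(e^{-0.2\beta})$ to the bulk and $O(e^{-0.73\beta(1-\alpha)})$ to the probes. Also $\|b-p\|\le1-\alpha+O(\sqrt\nu)$. Both outputs are therefore within $O(1/\beta)$ of $b$.

Let $\omega=\min\{\|p\|^2,\langle p,b\rangle,\|b\|^2\}$. We have shown that $\omega\ge1-C/\beta$ at layer $h+2$, for a constant $C\ge1$. While $\omega\ge1-2C/\beta$, both queries give weight $O(w)$ to the bulk, so $\omega$ loses $O(w)$ per layer. The total loss is $O(\nu)$. Thus $\|p_g\|\ge0.9$ for $h+2\le g\le L$.

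For these layers, Lemma 1 shows that the smallest bulk norm $\mu_g$ obeys
$$\mu_{g+1}\ge\sqrt{q_g}\big((1-O(w))\mu_g+Kw/2\big).$$
Hence $\bar r\ge\sqrt{q_\infty}KwL/3$. By (1), $\Theta\ge q_\infty K^2w^2L^3/1800\ge2\gamma\Theta_*$. ∎

**Lemma 3** (A balanced trajectory). For each allowed $c$, one can find in time $\mathrm{poly}(L,\log M)$ an $s$ whose model trajectory has $|t_h^*|\le2$ for all $h\le L_0$. Necessarily $s=\frac12+O(1/\beta)$.

*Proof of Lemma 3:* Let $U^\pm$ consist of those $s\in[0.4,0.6]$ for which some $h\le L_0$ has $\pm t_h^*>1$ and $|t_g^*|<3$ for all $g<h$. These sets are relatively open, and they are disjoint by part 2 of Lemma 2. Also $0.4\in U^-$ and $0.6\in U^+$. By connectedness, any interval with one endpoint in each set contains a point in neither. At that point $|t_h^*|\le1$ for all $h\le L_0$.

Now bisect, computing each $t_h^*$ at the midpoint to within $1/4$. Stop if all the computed values lie in $[-1.5,1.5]$. Otherwise, the first value outside this range certifies membership in $U^+$ or $U^-$. Each $t_h^*$ is $\beta^{O(L)}$-Lipschitz in $s$, so $O(L\log\beta)$ steps and bits of precision suffice. The last assertion follows from $|t_1^*|\le2$. ∎

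**Lemma 4** (Averaging the bulk). Every standard sequence satisfies $\|G_{h+1}-T(G_h)\|\le\eta^5/\beta$ for $h\le L$.

*Proof of Lemma 4:* Any two bulk rows of $\Gamma^{(1)}$ differ entrywise by at most $\varrho=4\eta^4$. Suppose that this holds at layer $h$. The corresponding attention weights then agree within a factor $1+O(\beta\varrho)$. Since $\sum_kA^{(h)}_{ik}\|v_k\|=O(\nu)$ for a bulk query, the outputs are at distance $O(\beta\varrho\nu)\le\varrho$. ReLU does not increase distances, so the bound on the rows holds at every layer.

Write $\Gamma^{(h)}=\bar\Gamma+E$, where $\bar\Gamma$ is the block-constant matrix with values $G_h$. Then $\|E\|\le2\varrho$, and every block of $E$ sums to zero. Formula (4) also describes the derivative of the $N\times N$ attention map. At $\bar\Gamma$ the attention matrix is block-constant, so all blocks of $\dot A$ and of the derivative sum to zero. The second derivative is $O(\beta^2\|E\|^2)$. Hence the block means of $\Sigma^{(h)}$ equal $T(G_h)+O(\beta^2\eta^8)$.

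It remains to account for ReLU. At layer 1, every query gives weight at least $w/2$ to the anchors. Each output is thus within $2\eta^2$ of a positive multiple of $b$ with norm at least $w/3$. All angles are then $O(\eta^2/w)$, and they remain so by Lemma 1. By (3), each later ReLU changes an inner product by $O(\eta^6/w^3)=O(w\eta^5)$. ∎

**Lemma 5** (Amplification). Take a model trajectory from Lemma 3 and a standard sequence with $|t_1|\le3$. Suppose that, for $h=1$ or $h=2$,
$$|t_h-t_h^*|\ge\max\big\{\sqrt\beta\,\|G_h-G_h^*\|,\ \eta^5\big\}.\tag{8}$$
Then the sequence rises if $t_h>t_h^*$, and falls otherwise.

*Proof of Lemma 5:* Suppose that (8) holds at some layer $h<L_0$ and that $|t_g|\le3$ for $g\le h$. Put $E=G_h-G_h^*$ and $\Delta=t_h-t_h^*$. We treat $\Delta>0$; the other sign is symmetric.

By Lemma 2, both matrices satisfy the linear inequalities
$$G_{cj}\le1/\beta\ \text{ for all }j,\qquad G_{bb}\ge1-1/\beta,\qquad G_{pp}\le G_{pb}-0.03,\qquad|t(G)|\le3.$$
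So does the segment between them. On this segment, $A_{cc}$ and $A_{bb}$ are $1-O(w)$, $A_{pp}=O(e^{-0.03\beta})$, and
$$(A_{pc},A_{pb})=(1-A_{pp})\,(1-\sigma(t),\ \sigma(t)).$$

We have $|\dot A_{ij}|\le2\beta\|E\|A_{ij}$, and the rows of $\dot A$ sum to zero. Hence rows $c$ and $b$ of $\dot A$ are $o(\|E\|)$, while row $p$ is
$$(1-A_{pp})\,\sigma'(t)\,\Delta\cdot(-1,0,1)+o(\|E\|),\qquad 0.045\le\sigma'(t)\le\tfrac14.$$
The row vector $(-1,0,1)GA^\top$ has entry $1-o(1)$ at $b$ and entry $o(1)$ at $c$. So (4) gives
$$\|T'[E]\|\le\Delta+2\|E\|,\qquad T'[E]_{pb}-T'[E]_{pc}\ge0.044\,\Delta-3\|E\|.$$

Integrate along the segment and add the error from Lemma 4, which is at most $\Delta/\beta$. We obtain
$$\|G_{h+1}-G_{h+1}^*\|\le2\Delta,\qquad t_{h+1}-t_{h+1}^*\ge\beta\Delta/25.$$
Thus (8) persists with the same sign.

For large $\beta$ we have $(\beta/25)^{L_0-2}\eta^5>5$. So there is a first layer $h\le L_0$ with $|t_h|>3$. There $t_h>t_h^*\ge-2$, which forces $t_h>3$. By Lemma 2, the sequence rises. ∎

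*Proof of Proposition 1:* Apply Lemma 3 with $c=\eta^2(1/\pi,\sqrt{S_0-1/\pi^2})$. The resulting sequence $x$ is standard. Since $\kappa_1(0)=1/\pi$, the matrices $G_1$ and $G_1^*$ agree except in the $cc$ entry, where they differ by
$$z=\eta^4(S(y)-S_0),\qquad|z|\ge\eta^5.$$
The allowed perturbations add $O(\eta^6)$ to the entries. In particular, $|t_1|\le3$.

Let $A$ be the attention matrix of $G_1^*$. Changing the $cc$ entry leaves rows $p$ and $b$ of $A$ fixed and changes row $c$ by $O(\beta w|z|)$. By Lemma 4 and the Lipschitz bound on $T$,
$$(G_2-G_2^*)_{ij}=z\,(A_{ic}A_{jc}+o(1)).$$
Here $A_{cc}=1-o(1)$, $A_{bc}=o(1)$ and $A_{pc}\ge1-\sigma(2)-o(1)\ge0.11$. Consequently
$$\|G_2-G_2^*\|\le2|z|,\qquad t_2-t_2^*=-\beta z\,(A_{pc}+o(1)).$$
Lemma 5 shows that the sequence rises for $z<0$ and falls for $z>0$. ∎

## C Lower Bounds: Proofs

*Proof of Theorem 1:* Choose an even $n_b$ nearest to $1.5Ne^{-\beta/2}$, and put $M=N-(K+1)n_b$. Then $M$ is even and $w$ is in the required range. Each player receives half of the tokens of each kind, which is allowed because the kernel ignores token order. Put
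$$n=\lfloor\min\{M/4,2^{L/9}\}\rfloor,\qquad k=\lfloor M/(4n)\rfloor,\qquad\tau=c_0/n^2,$$
where $c_0$ is a small absolute constant. We reduce from the problem in Fact 2.

Let $y(\theta)=(0,\cos\theta,\sin\theta)$. For each $l\le n$, Alice takes $k$ copies of each of $y(l/n+a_l\tau)$ and $y(l/n-a_l\tau)$. She fills her remaining bulk positions with $y(0)$. Bob does the same with $a'$. Define
$$V_l=R(y(l/n+\tau))-2R(y(l/n))+R(y(l/n-\tau)).$$
Then $\sum_iR(y_i)=V_0+k\sum_{l=1}^n(a_l+a_l')V_l$ for a fixed vector $V_0$.

The inner product $\langle V_l,V_{l'}\rangle$, for $l,l'\ge1$, is the fourth central difference with step $\tau$, taken at $(l-l')/n$, of
$$\kappa_1(\cos\theta)=\cos\theta+\frac{\sin|\theta|-|\theta|\cos\theta}{\pi}=\cos\theta+\frac{|\theta|^3}{3\pi}+O(|\theta|^5).$$
This function has a bounded fourth derivative on each side of zero. Therefore
$$\langle V_l,V_{l'}\rangle=\frac{8\tau^3}{3\pi}\mathbf 1_{l=l'}+O(\tau^4).$$

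Expand $S(y)=\|M^{-1}\sum_iR(y_i)\|^2$. For $c_0$ small enough,
$$S(y)=f(a)+f(a')+\Delta\big(\langle a,a'\rangle\pm\tfrac18\big),\qquad\Delta=\frac{16k^2\tau^3}{3\pi M^2}=\Omega(n^{-8}),$$
where $f$ is a fixed bounded function. Since $n\le2^{L/9}$ and $L$ is large, $\Delta\ge4\eta$.

The players exchange $f(a)$ and $f(a')$ to within $\Delta/16$, using $O(\log n)$ bits. Let $S_0$ be the sum of these approximations plus $\Delta/2$. Then $S(y)\le S_0-\eta$ if $\langle a,a'\rangle=0$, and $S(y)\ge S_0+\eta$ otherwise.

If $S_0\notin[1/\pi,1]$, they already know the answer. Otherwise, both compute $s$ from Proposition 1 and round their tokens to $O(L)$ bits. They run the protocol and compare its output with $\Theta_*$. This decides disjointness, so the protocol uses $\Omega(n)-O(\log n)=\Omega(n)$ bits. ∎

*Proof of Theorem 2:* Take $n_b=1$, $M=\lfloor e^{\beta/2}\rfloor$ and zero bulk tokens. Apply Lemma 3 with $c=0$. Let $x$ have anchor $1$ and probes $s+\eta$, and put $x'=(1-2\eta)x$.

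Both sequences are standard and have $\|G_1-G_1^*\|=O(\eta)$. Their values of $t_1-t_1^*$ are $\beta\eta$ and $-(1+o(1))\beta\eta$. By Lemma 5, $x$ rises and $x'$ falls.

The relative entropy between $W$ and $(1-2\eta)W$ is $O(m\eta^2)$. By Pinsker's inequality, distinguishing the two observations requires $m=\Omega(\eta^{-2})$.

In an empirical NTK, only the gradient with respect to $W$ uses the input directly. Given the vectors $Wx_i$, that gradient is linear in the input. On the pair $x,x'$, the empirical NTK is therefore within a factor $1+O(\eta)$ of an estimator of the stated kind. The factor $2$ in the definitions of rising and falling absorbs this. ∎

*Proof of Theorem 3:* Take $\beta=\lceil3\ln L\rceil$, so that (2) holds for large $L$. Repeating each vector of a list $\lceil e^\beta\rceil$ times preserves $S$ and ensures that a suitable $n_b$ exists. Binary search on $S_0$ in Proposition 1 then computes $S$ to within $O(2^{-L})$. This takes $O(L)$ comparisons, each repeated $O(\log L)$ times.

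For a small $\lambda>0$, map the vectors $o,o'$ of the two sets to
$$\big(\sqrt\lambda\,o,\ \sqrt{1-\lambda\|o\|^2},\ 0\big),\qquad\big(\sqrt\lambda\,o',\ 0,\ \sqrt{1-\lambda\|o'\|^2}\big).$$
The values of $S$ on the two lists and on their union determine
$$F=\sum_{o,o'}\kappa_1(\lambda\langle o,o'\rangle)=\sum_jc_jP_j\lambda^j,\qquad P_j=\sum_{o,o'}\langle o,o'\rangle^j\in\mathbb Z,$$
where $c_j$ are the Taylor coefficients of $\kappa_1$.

The terms after index $j$ sum to at most $n^2(D\lambda)^{j+1}$. Let $\lambda$ be a small constant times $n^{-2}(2D)^{-2D-4}$. This tail is then below $c_j\lambda^j/4$ whenever $j\le2D$ and $c_j\ne0$.

Some $L=\mathrm{poly}(D,\log n)$ gives $F$ to within $\lambda^{2D+1}$. Successive rounding recovers $P_0,P_1,P_2,P_4,\dots,P_{2D}$. The number of orthogonal pairs is $\sum_{o,o'}\prod_{l=1}^D(1-\langle o,o'\rangle^2/l^2)$, which is a known linear combination of these integers. ∎

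## D Attention Sketch: Claims and Invariants

We use the notation of Appendix A. A zero sequence has zero kernel and zero sketch, so assume that $y,z\ne0$. Within one sequence, let $d_h$ be the diameter of the vectors $v_i^{(h)}$. Let $\zeta_h$ be the larger, over the two sequences, of $\min\{1,d_h/\min_ir_i^{(h)}\}$.

**Lemma 6** (Merging time). $\sum_{h\ge1}\zeta_h=O((1+\beta)e^{\beta/2})$.

*Proof of Lemma 6:* Fix a sequence with mean input norm $r_0$. Attention weights lie in $[e^{-\beta}/N,e^\beta/N]$. By Lemma 1, for $h\ge1$,
$$\sqrt{q_\infty}\,e^{-\beta}r_0\le r_i^{(h)}\le e^\beta r_0.\tag{9}$$

For $h\ge4$, the quantity $\ln(A_{ik}/A_{jk})$ varies with $k$ by at most $\beta d_h^2\le\beta$. The log-odds of any set of keys under rows $i$ and $j$ therefore differ by at most $\beta$. The total variation distance between the rows is thus at most
$$\max_t\,[\sigma(t+\beta)-\sigma(t)]=\tanh(\beta/4)\le1-e^{-\beta/2}.$$
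Hence $d_{h+1}\le(1-e^{-\beta/2})d_h$. With (9), this gives $\zeta_h\le\min\{1,O(e^{2\beta})\exp(-(h-4)e^{-\beta/2})\}$ for $h\ge4$. Summing proves the lemma. ∎

*Proof of Theorem 4:* For a large absolute constant $C$, put
$$\Lambda=e^{C(1+\beta)^2e^{\beta/2}},\qquad\varepsilon_0=\frac{\varepsilon^2}{L^5\Lambda^2},\qquad m=\Big\lceil \frac{Ce^{4\beta}}{\varepsilon_0^2}\log\frac{NL}{\delta}\Big\rceil.$$

Condition successively on the earlier maps and take a union bound. With probability $1-\delta/2$, the conclusions of Fact 1 hold for all pairs of tokens at all layers. The same event can include the estimate
$$\langle\chi_i,\chi_j\rangle=e^{\beta\langle\mu_i,\mu_j\rangle\pm\varepsilon_0}\qquad\text{whenever }\|\mu_i\|^2,\|\mu_j\|^2\le2.$$
Indeed, the left side averages independent terms bounded by $e^{2\beta}$, with mean $e^{\beta\langle\mu_i,\mu_j\rangle}\ge1$, so Hoeffding's inequality applies.

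Let $e_h,f_h$ be the smallest numbers such that, after layer $h$,
$$|\langle\phi_i,\phi_j\rangle-\Sigma_{ij}^{(h)}|\le e_hr_i^{(h)}r_j^{(h)},\qquad|\langle\psi_i,\psi_j\rangle-\Pi_{ij}^{(h)}|\le f_hr_i^{(h)}r_j^{(h)}.$$
We show by induction that $e_h\le e_*:=L\Lambda\varepsilon_0$ and $f_h\le\varepsilon/200$. Initially both are at most $\varepsilon_0$.

**The covariance features.** The function $(a,g)\mapsto a\kappa_1(g/a)$ on the cone $|g|\le a$ has gradient $(\sin\theta/\pi,\ 1-\theta/\pi)$, where $\cos\theta=g/a$. This gradient has $\ell_1$ norm at most one. Both arguments have error at most $e_{h-1}r_i^{(h-1)}r_j^{(h-1)}$. With $\bar e=e_{h-1}+2\varepsilon_0$, it follows that
$$|\langle\mu_i,\mu_j\rangle-\Gamma^{(h)}_{ij}|\le\bar e\,r_i^{(h-1)}r_j^{(h-1)}.$$

The algorithm therefore applies a stochastic matrix $\hat A$ with $\hat A_{ij}=(1+O(\lambda))A_{ij}^{(h)}$, where $\lambda=(1+\beta)\bar e\le1/L$. By Lemma 1, averaging the last error with $\hat A$ contributes at most $(1+O(1/L))\bar e/q_h$ to $e_h$.

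The rows of $\hat A-A^{(h)}$ sum to zero, so
$$\Big\|\sum_k(\hat A-A^{(h)})_{ik}v_k^{(h)}\Big\|=O(\lambda)\min\{r_i^{(h)},d_h\}=O(\lambda\zeta_h)\,r_i^{(h)}.$$
Together, these bounds give
$$e_h\le(e_{h-1}+2\varepsilon_0)\,q_h^{-1}\exp\big(O(1/L+(1+\beta)\zeta_h)\big).$$
Lemma 6 now yields $e_h\le e_*$.

**The tangent features.** The cosines have error $O(e_*)$, and $\kappa_0$ is Hölder continuous with exponent $1/2$. So the step features approximate $\dot\Gamma^{(h)}$ within $O(\sqrt{e_*})$. Using $\dot\Gamma^{(h)}_{ij}\le1$ and part 4 of Lemma 1,
$$\big|\langle\xi_i,\xi_j\rangle-(2\Gamma^{(h)}+\Pi^{(h-1)}\odot\dot\Gamma^{(h)})_{ij}\big|\le\big(f_{h-1}+O(L\sqrt{e_*})\big)r_i^{(h-1)}r_j^{(h-1)}.$$
After attention, $f_h\le f_{h-1}/q_h+O(L\sqrt{e_*}+L\lambda)$. Thus
$$f_h=O\big((1+\beta)L^2\sqrt{e_*}\big)=O\big((1+\beta)\varepsilon/\sqrt\Lambda\big)\le\varepsilon/200,$$
which closes the induction.

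**Pooling.** By (1), the pooled inner product has error at most $\varepsilon\Theta(y,z)/2$. The product of the two pooled norms is $O(L\bar r(y)\bar r(z))=O(\Theta(y,z))$. By Fact 1, the last projection adds at most $\varepsilon\Theta(y,z)/2$ with probability $1-\delta/2$.

**Runtime and communication.** The first projection costs $O(m\cdot\mathrm{nnz}(x))$, and each token costs $O(m^3)$ per layer. The parties exchange only their contributions to the $L$ matrices $Z$ and to the final sum.

By (9), rounding these contributions to $O(\log m)$ significant bits moves each $\phi_i$ and $\psi_i$ by at most $\varepsilon_0r_i^{(h)}$. This adds $O(\varepsilon_0)$ to the recursion for $e_h$ and $O(L\varepsilon_0)$ to the recursion for $f_h$. The choice of $C$ absorbs both. ∎
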